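# Blurring Mean Shift with Directional Data: Periodic Orbits and the Bandwidth Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Chen (2021) proved that the directional mean shift algorithm is ascending for convex kernels, and proposed to accelerate it by blurring. In Euclidean space, blurring preserves the ascending property at every bandwidth. We show that it does not on the sphere, and determine when it fails. Consider $n$ points on the $q$-dimensional sphere, a truncated convex kernel, and a small bandwidth $h$. If $\min\{q,\sqrt{\log n}\}\ge C\log(1/h)$, the blurring algorithm can decrease its objective and has orbits of period two with steps of order $h$. If $\min\{q,\sqrt{\log n}\}\le c\log(1/h)$, it is ascending on every data set, and it converges for all definable kernels, including the piecewise polynomial ones. The constants $c$ and $C$ are absolute. The periodic orbits come from a random lattice, and the matching lower bound on their size comes from the entropy of a Markov chain.

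## 1. Introduction

Directional data are observations on the unit sphere $\Omega_q\subset\mathbb R^{q+1}$. The dimension is small for wind directions and positions in the sky, and large for normalized documents and gene expression profiles. The directional mean shift algorithm clusters such data by moving each point uphill on a kernel density estimator (KDE). For convex kernels, Zhang and Chen (2021, Theorems 8 and 11) proved that no step lowers the KDE, and established local convergence to its modes. Their ascending property holds for every sample size, dimension, and bandwidth.

The algorithm can be slow, so Zhang and Chen (2021, Section 7 and Appendix A.3) proposed a *blurring* version, in which the shifted points replace the data after each step. They reported large savings in iterations and left its convergence analysis open. Blurring had also been recommended for circular data by Chang-Chien et al. (2012).

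It is natural to expect the guarantees to carry over, because they do in Euclidean space (Yamasaki and Tanaka, 2024) and the sphere is nearly flat at the scale of a small bandwidth. We show that this expectation is false for truncated kernels. The guarantees extend to the blurring algorithm only up to a bandwidth

$$h=\exp\Big(-\Theta\big(\min\{q,\sqrt{\log n}\}\big)\Big).$$

***Notation.*** The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$, and logarithms are natural unless a base is shown. The symbols $O$ and $o$ and the phrase "for small $h$" refer to $h\to0$ with the kernel fixed. They are uniform in $n$, $q$, and the data.

***Main results.***

1. For every truncated convex kernel and small $h$, we construct an orbit of period two in dimension $O(\log(1/h))$ with $\exp(O(\log^2(1/h)))$ points. We also construct an open set of data on which the objective decreases (Theorem 3).
2. We prove that both orders are optimal. If either the dimension or the sample size is below its threshold, the algorithm is ascending, and it converges when the kernel is definable (Theorem 5).
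3. We show that descent and arbitrarily long runs occur for random samples from smooth positive densities (Corollary 8).

***Related work.*** Euclidean blurring goes back to Fukunaga and Hostetler (1975) and was studied by Cheng (1995) and Carreira-Perpiñán (2006). The closest result to ours is that of Yamasaki and Tanaka (2024). They proved ascent in every Euclidean dimension and derived convergence from the Łojasiewicz property. We use the same objective and the same route from ascent to convergence.

With flat weights, blurring is the Hegselmann–Krause dynamics. Hegarty et al. (2016) proved its convergence on the circle when angles are averaged. Normalized averaging on spheres with a *fixed* weight matrix was studied by Thunberg and Sidorenko (2026), and Sidorenko and Thunberg (2026) found attracting rotations on directed graphs. Period two is also a classical feature of synchronous updates with fixed symmetric weights (Goles and Olivos, 1980). In our problem the weights cannot be chosen, since they are determined by the distances between the points.

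The existence of our lattice follows from a standard averaging over linear codes (Loeliger, 1997). The lower bound builds on the relation between entropy increments and harmonic functions in Erschler and Karlsson (2010) and Benjamini et al. (2015). We need a version that gains a factor equal to the local dimension of the data.

***Outline.*** Section 2 defines the algorithm. Section 3 presents the periodic orbits, Section 4 the matching convergence theory, and Section 5 the consequences for random samples. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Assumptions

We consider the following conditions on the kernel $L:[0,\infty)\to[0,\infty)$.

- **(T1)** $L$ is convex and nonincreasing. It is positive and continuously differentiable on $[0,1)$, and zero on $[1,\infty)$.
- **(T2)** $L$ is definable in an o-minimal structure, for instance piecewise polynomial.

Condition (T1) is assumed throughout. Condition (T2) is used only to pass from ascent to convergence. Both hold for $L(r)=(1-r)_+^p$ with $p\ge1$.

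Put $G=-L'$ on $[0,1)$ and $G=0$ on $[1,\infty)$, and scale $L$ so that $G(0)=1$. By convexity, $G$ is nonincreasing and positive on $[0,1)$, and

$$L(r')-L(r)\ge G(r)(r-r')\qquad\text{for all } r,r'\ge0. \tag{1}$$

We write $\kappa=G(1/2)>0$.

### 2.2 The Blurring Directional Mean Shift Algorithm

Let $0<h<1$. For a configuration $Y=(y_1,\dots,y_n)\in\Omega_q^n$, in which points may coincide, define

$$w_{ij}=G\Big(\frac{1-y_i^Ty_j}{h^2}\Big),\qquad d_i=\sum_{j=1}^nw_{ij},\qquad M_i=\sum_{j=1}^nw_{ij}y_j .$$

One step of the algorithm maps $Y$ to $Y^+$, where

$$y_i^+=M_i/\|M_i\|,\qquad i=1,\dots,n.$$

The data form $Y_0$, and $Y_{s+1}=Y_s^+$. We write $\Delta_i=y_i^+-y_i$ for the displacements and $e(Y)=n^{-1}\sum_i\|\Delta_i\|$ for their mean length.

A positive weight $w_{ij}$ forces $y_i^Ty_j>1-h^2$, that is, $\|y_i-y_j\|<\sqrt2h$. Hence $y_i^TM_i\ge(1-h^2)d_i$, the step is well defined, and

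$$d_i\ge1,\qquad (1-h^2)d_i\le\|M_i\|\le d_i,\qquad\|\Delta_i\|^2\le2h^2. \tag{2}$$

The objective is

$$\mathcal E(Y)=\sum_{i,j}L\Big(\frac{1-y_i^Ty_j}{h^2}\Big),$$

which is proportional to the average of the current KDE over the current points. Its increments are governed by two quadratic forms in $x=(x_1,\dots,x_n)\in(\mathbb R^{q+1})^n$:

$$N(x)=\sum_id_i\|x_i\|^2,\qquad B(x)=\frac12\sum_{i,j}w_{ij}\|x_i+x_j\|^2 .$$

**Lemma 1.** *For every configuration $Y$,*

$$h^2\big[\mathcal E(Y^+)-\mathcal E(Y)\big]\ \ge\ \sum_i\|M_i\|\,\|\Delta_i\|^2+\sum_{i,j}w_{ij}\Delta_i^T\Delta_j\ \ge\ B(\Delta)-h^2N(\Delta).$$

The term $h^2N(\Delta)$ is the cost of projecting onto the sphere and has no Euclidean counterpart. It can dominate only when neighbors move in almost opposite directions, so that the weighted graph is nearly bipartite.

**Remark.** For the untruncated von Mises kernel $L(r)=e^{-r}$ used in the experiments of Zhang and Chen, the matrix $(w_{ij})$ is positive semidefinite. The first inequality of Lemma 1 still holds and gives ascent whenever the step is defined. Cutting the von Mises weights off at any fixed level gives $G(r)=e^{-ar}\mathbf 1\{r<1\}$, which satisfies (T1) and (T2). All our counterexamples apply to that kernel.

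## 3. Periodic Orbits

We begin with a simple example in a needlessly high dimension.

**Example 2.** Let $L(r)=(1-r)_+$ and choose $q$ with $2/q<h^2<4/q$. For $x\in\{\pm1\}^q$ and small $\epsilon>0$, put

$$y_x=\Big(\sqrt{(1-\epsilon^2)/q}\;x,\ \ \epsilon\prod_lx_l\Big)\in\Omega_q .$$

Each point has weight one with itself and its $q$ neighbors in the cube, and weight zero with all other points. The sum of these $q+1$ points is $q-1$ times the mirror image of $y_x$ in the last coordinate. The orbit therefore has period two.

This example has dimension of order $h^{-2}$. The next theorem lowers the dimension exponentially and covers every kernel satisfying (T1).

**Theorem 3 (Periodic Orbits).** *Assume (T1). For small $h$, suppose that*

$$q\ge281\log(1/h)\qquad\text{and}\qquad\sqrt{\log n}\ge12\log(1/h).$$

*(a) There is a data set in $\Omega_q^n$ with $Y_{s+2}=Y_s$ and $e(Y_s)\ge h/7$ for all $s\ge0$.*

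*(b) There is a nonempty open set of data sets in $\Omega_q^n$ with $\mathcal E(Y_1)<\mathcal E(Y_0)$.*

The construction needs a bipartite proximity graph in which each vertex is the average of its neighbors and its own weight is negligible. We use *hubs* of exponentially large degree $K$, joined through *links* of degree two. Each hub is repeated $m$ times, with $1\ll m\ll K$, so both kinds of vertices are outweighed by their neighbors. The next lemma provides the geometry.

**Lemma 4.** *For all large $k$, there are a prime $p\le2k$, a lattice $2p\mathbb Z^k\subset\Lambda\subset\mathbb Z^k$, and a set $V=-V\subset\Lambda\cap\{\pm1\}^k$ of size $K\ge e^{k/20}$ with the following properties. Call the points of $2\Lambda$ hubs and the points of $V+2\Lambda$ links. Call a hub and a link adjacent if their difference is in $V$.*

*(a) A hub $x$ has the $K$ neighbors $x+V$. A link $x\in v+2\Lambda$ has exactly the two neighbors $x\pm v$.*

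*(b) Any two distinct nonadjacent vertices have squared distance at least $4k/3$.*

In Appendix A.3 we wrap this graph around a torus in the equator of $\Omega_{2k}$, and lift the hubs and links to opposite sides of the equator. For a suitable $m$, the two sides exchange exactly at every step.

## 4. Ascending Property and Convergence

Neither requirement in Theorem 3 can be weakened beyond its constant, however large the other parameter is.

**Theorem 5 (Ascending Property and Convergence).** *Assume (T1). For small $h$, suppose that*

$$q<\lfloor\log_{13}(1/h)\rfloor\qquad\text{or}\qquad\sqrt{\log n}\le10^{-6}\log(1/h).$$

*Then every $Y\in\Omega_q^n$ satisfies*

$$\mathcal E(Y^+)-\mathcal E(Y)\ge\sum_id_i\|y_i^+-y_i\|^2. \tag{3}$$

*In particular, the steps tend to zero and every periodic orbit is a fixed point. If (T2) also holds, every orbit has finite length and converges.*

The proof has two parts. First, a nearly bipartite graph must have neighborhoods that are far from low-dimensional. For an integer $\ell\ge1$, define

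$$\sigma_i(\ell)=\inf_A\sum_jw_{ij}\operatorname{dist}(y_j,A)^2,$$

where $A$ ranges over the affine subspaces of $\mathbb R^{q+1}$ of dimension at most $\ell$.

**Lemma 6.** *For every configuration, every $\ell\ge1$, and every $x$,*

$$N(x)\le\Big(4+\frac{3\cdot13^\ell}{\kappa}\Big)B(x)+\frac{48}{h^2}\sum_i\sigma_i(\ell)\|x_i\|^2 .$$

Since $\sigma_i(q+1)=0$, Lemmas 1 and 6 already give (3) for all $n$ under the explicit condition $h^2(8+6\cdot13^{q+1}/\kappa)\le1$.

The second part bounds the sample size. It uses the fact that $\Delta$ is the actual displacement of the algorithm.

**Proposition 7.** *For small $h$, every configuration with $B(\Delta)<2h^2N(\Delta)$ satisfies*

$$q\ge\lfloor\log_{13}(1/h)\rfloor\qquad\text{and}\qquad\log n\ge10^{-11}\log^2(1/h).$$

The idea is that when neighbors move in opposite directions, the midpoints $(y_i+y_i^+)/2$ nearly form a martingale along a random walk on the data. By Lemma 6, its increments spread over $\ell\asymp\log(1/h)$ dimensions. The walk then gains entropy at least of order $\ell/t$ at step $t$, over a range of times polynomial in $1/h$. Its total entropy is at most $\log n$.

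## 5. Consequences for Random Samples

One of the two stopping criteria of Zhang and Chen (2021, Appendix A.3) is $e(Y_s)\le\epsilon$. Let $\tau_\epsilon$ be the first $s$ at which it holds. Theorem 3 gives data with $\tau_\epsilon=\infty$ for every $\epsilon<h/7$. The difference between the two regimes is also visible in random samples.

**Corollary 8.** *Assume (T1) and let $h$ be small.*

*(a) If $q<\lfloor\log_{13}(1/h)\rfloor$, then $\tau_\epsilon\le(1+4/h)^{q+1}/(\kappa\epsilon^2)$ for every data set of every size.*

*(b) Let $q\ge281\log(1/h)$. For every $T$ there is a finite von Mises–Fisher mixture whose i.i.d. samples satisfy $\tau_{h/8}\ge T$ for all large $n$, almost surely. There is also such a mixture whose samples satisfy $\mathcal E(Y_1)<\mathcal E(Y_0)$ for all large $n$, almost surely.*

## 6. Conclusion

For truncated convex kernels, the ascending and convergence theory of directional mean shift extends to blurring only below a bandwidth threshold. We have determined the logarithm of this threshold up to absolute constants, jointly in $n$ and $q$. Two questions remain.

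- **Constants.** We have not optimized the constants in Theorems 3 and 5, and they are far apart. The results identify the order of the threshold and do not predict it at practical sample sizes.
- **Typical data.** Descent and arbitrarily long runs occur on open sets. We do not claim that the periodic orbits are attracting, and we do not know whether the data sets that never converge can have positive measure.

## Appendix A. Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

By (1), for any configuration $Y'$ with $\delta_i=y_i'-y_i$,

$$h^2[\mathcal E(Y')-\mathcal E(Y)]\ge\sum_{i,j}w_{ij}\big(y_i'^Ty_j'-y_i^Ty_j\big)=2\sum_iM_i^T\delta_i+\sum_{i,j}w_{ij}\delta_i^T\delta_j. \tag{4}$$

For $Y'=Y^+$ we have $2M_i^T\Delta_i=2\|M_i\|(1-y_i^Ty_i^+)=\|M_i\|\|\Delta_i\|^2$, which gives the first inequality. The second follows from (2) and the identity $B(\Delta)=N(\Delta)+\sum_{i,j}w_{ij}\Delta_i^T\Delta_j$. ∎

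### A.2 Proof of Lemma 4

Choose a prime $p\in(k,2k]$, and let $b$ be the least integer with $p^b\ge1.5^k$. For a uniformly random matrix $A\in\mathbb F_p^{b\times k}$, put

$$\Lambda=\{x\in\mathbb Z^k:\ x_1\equiv\dots\equiv x_k \ (\mathrm{mod}\ 2),\ \ Ax\equiv0\ (\mathrm{mod}\ p)\}.$$

This lattice contains $2p\mathbb Z^k$. Call its vectors even or odd according to the common parity of their coordinates.

**Step 1: No short vectors.** We claim that, with probability tending to one as $k\to\infty$,

$$\|\lambda\|^2\ge k/3\qquad\text{for all }\lambda\in\Lambda\setminus\{0\}. \tag{5}$$

Odd vectors have squared norm at least $k$. An even vector violating (5) is $2u$ with $0<\|u\|^2<k/12$. It is nonzero modulo $p$, so it lies in $\Lambda$ with probability $p^{-b}\le1.5^{-k}$. The number of such $u$ is at most

$$16^{k/12}\Big(\sum_{j\in\mathbb Z}16^{-j^2}\Big)^k\le1.42^k.$$

A union bound proves the claim.

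**Step 2: Many nearly orthogonal sign vectors.** Let $V_0$ consist of the vectors of $\Lambda\cap\{\pm1\}^k$ with first coordinate $1$. Its expected size is $a=2^{k-1}p^{-b}\ge(4/3)^k/(4k)$. Any two distinct candidates are linearly independent modulo $p$, so their memberships in $\Lambda$ are independent. By Chebyshev's inequality, $|V_0|\ge a/2$ with probability tending to one.

Call two distinct vectors $v,v'$ close if $|v^Tv'|>k/3$. By Hoeffding's inequality, the expected number of ordered close pairs in $V_0$ is at most $2a^2e^{-k/18}$. With probability at least $1/2$ there are at most $4a^2e^{-k/18}$ of them.

Fix $A$ for which these two events and (5) hold. By Turán's theorem, $V_0$ has a subset without close pairs of size at least

$$\big(2/a+16e^{-k/18}\big)^{-1}\ge e^{k/20}.$$

Let $V$ be this subset together with its negatives.

**Step 3: Distances.** Hubs have even coordinates and links have odd coordinates, so the two classes are disjoint. Note that $v+2\Lambda=-v+2\Lambda$ for $v\in V$. There are three cases.

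- Two distinct hubs, or two distinct links in the same coset of $2\Lambda$, have squared distance at least $4k/3$ by (5).
- Links in $v+2\Lambda$ and $v'+2\Lambda$, with $v'\ne\pm v$, differ by $2[(v-v')/2+\lambda]$ for some $\lambda\in\Lambda$. The vector $(v-v')/2$ has between $k/3$ and $2k/3$ odd coordinates. Adding $\lambda$ changes all parities or none. The squared distance is therefore at least $4k/3$. In particular the two cosets are different, which proves (a).
- A link and a hub differ by a vector of $v+2\Lambda$. Since $v+2\lambda=-v+2(\lambda+v)$, this vector can be written as $\pm v+2\lambda$ with $\lambda\in\Lambda$ even. If they are not adjacent, then $\lambda\ne0$. Even integers satisfy $|\lambda_l|\le\lambda_l^2/2$, so $\|\pm v+2\lambda\|^2\ge k+2\|\lambda\|^2\ge5k/3$.

This proves (b). ∎

### A.3 Proof of Theorem 3

Apply Lemma 4 with $k=\lceil140\log(1/h)\rceil$, so that $h^{-7}\le K\le2^k$.

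**Step 1: Wrapping the graph around a torus.** Let $Q$ be the least positive multiple of $4p$ such that $\theta=2\pi/Q\le\sqrt{1.6}\,h$. Since $p=O(\log(1/h))$, we have $Q\le5/h$ and

$$\eta:=1-\cos\theta=(0.8+o(1))h^2.$$

As $Q\mathbb Z^k\subset2\Lambda$, the graph of Lemma 4 can be reduced modulo $Q$. The reduced graph has at most $Q^k$ vertices and the same degrees. Map its vertices to unit vectors by

$$\varphi(x)=k^{-1/2}\big(e^{\mathrm i\theta x_1},\dots,e^{\mathrm i\theta x_k}\big)\in\mathbb C^k=\mathbb R^{2k}.$$

Adjacent vertices have inner product $\cos\theta$. For every sign vector $v$,

$$\varphi(x+v)+\varphi(x-v)=2\cos\theta\,\varphi(x). \tag{6}$$

For distinct nonadjacent vertices $x,x'$, choose representatives whose difference $u$ lies in $(-Q/2,Q/2]^k$. Then $\|u\|^2\ge4k/3$. The function $1-\cos$ increases on $[0,\pi]$, and $\theta\sqrt{2k}\to0$. Hence

$$1-\varphi(x)^T\varphi(x')=\frac1k\sum_l(1-\cos\theta u_l)\ge(1-o(1))\frac{\theta^2}{2k}\sum_l\min\{u_l^2,2k\}\ge\Big(\frac{16}{15}-o(1)\Big)h^2. \tag{7}$$

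**Step 2: A family on which the step is explicit.** Let $m$ be a positive integer. The configuration $Y(m;\alpha,\beta)$ on $\Omega_{2k}$ consists of

$$m\text{ copies of }\frac{(\varphi(x),\alpha)}{\sqrt{1+\alpha^2}}\text{ for each hub }x,\qquad\text{one copy of }\frac{(\varphi(x),-\beta)}{\sqrt{1+\beta^2}}\text{ for each link }x.$$

Let $\alpha,\beta\in[0,h/4]$. By the Cauchy–Schwarz inequality, points $y,y'$ lying over vertices $x,x'$ satisfy

$$1-y^Ty'\ge\frac{1-\varphi(x)^T\varphi(x')}{1+h^2/16}.$$

For distinct nonadjacent vertices this exceeds $h^2$ by (7), so their weight is zero. For adjacent vertices the argument of the kernel is

$$r(\alpha,\beta)=\frac1{h^2}\Big(1-\frac{\cos\theta-\alpha\beta}{\sqrt{(1+\alpha^2)(1+\beta^2)}}\Big)=0.8+\frac{(\alpha+\beta)^2}{2h^2}+o(1)\le0.95. \tag{8}$$

The function $r$ is strictly increasing in each variable on $[0,h/4]^2$. Put

$$w=G(r(\alpha,\beta))\ge G(0.95),\qquad\omega=m\sqrt{\frac{1+\beta^2}{1+\alpha^2}},\qquad\mu=\frac{\omega}{Kw},\qquad\nu=\frac1{2\omega w}.$$

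By (6) and Lemma 4(a), the vector $M_i$ is a positive multiple of

$$\mu\,(\varphi(x),\alpha)+(\cos\theta\,\varphi(x),-\beta)\ \text{ at a hub},\qquad\nu\,(\varphi(x),-\beta)+(\cos\theta\,\varphi(x),\alpha)\ \text{ at a link}.$$

Thus $Y(m;\alpha,\beta)^+=Y(m;-\alpha^+,-\beta^+)$, where

$$\alpha^+=\frac{\beta-\mu\alpha}{\mu+\cos\theta},\qquad\beta^+=\frac{\alpha-\nu\beta}{\nu+\cos\theta}. \tag{9}$$

Changing the signs of both $\alpha$ and $\beta$ reflects the configuration in the equator. Reflection preserves $\mathcal E$ and commutes with the algorithm.

**Step 3: Descent.** Take $m=\lceil\sqrt K\rceil$ and $\alpha=\beta=h/10$. Then $\mu,\nu=O(K^{-1/2})=o(\eta)$, so (9) gives $\alpha^+,\beta^+\in(h/10,h/4)$. Hence $r(\alpha^+,\beta^+)>r(\alpha,\beta)$. Since $L$ is strictly decreasing on $[0,1)$, the terms of $\mathcal E$ from adjacent vertices decrease. All other terms are unchanged, so $\mathcal E$ decreases.

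**Step 4: An exact cycle.** By (9), positive $\alpha,\beta$ give an orbit of period two if

$$\beta=(2\mu+\cos\theta)\alpha,\qquad\alpha=(2\nu+\cos\theta)\beta. \tag{10}$$

We first solve (10) along a curve with real $m$, and then find a point of the curve at which $m$ is an integer.

For $t\in[0.85,0.9]$, define $R=R(t)\in(1,1/\cos\theta)$ by

$$(R-\cos\theta)(R^{-1}-\cos\theta)=\frac{2}{KG(t)^2}. \tag{11}$$

The left side equals $\eta^2-\cos\theta\,(R-1)^2/R$, which decreases strictly from $\eta^2$ to $0$ on this interval. The right side is positive, continuous and nondecreasing in $t$, and it is $O(h^7)=o(\eta^2)$. So $R(t)$ is well defined, continuous and nonincreasing, and $R(t)-1=(1+o(1))\eta$.

By (8), the equation $r(\alpha,R(t)\alpha)=t$ has a unique solution $\alpha(t)$ in $(0,h/(4R(t)))$. It is continuous in $t$, and

$$\alpha(t)^2=\Big(\frac{t-0.8}{2}+o(1)\Big)h^2. \tag{12}$$

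Put $\beta(t)=R(t)\alpha(t)$ and

$$m(t)=\frac K2\,G(t)\,\Gamma(R(t),\alpha(t)),\qquad\Gamma(R,\alpha)=(R-\cos\theta)\sqrt{\frac{1+\alpha^2}{1+R^2\alpha^2}} .$$

With these values $w=G(t)$ and $2\mu=R-\cos\theta$. By (11), $2\nu=R^{-1}-\cos\theta$. Therefore (10) holds.

The function $\Gamma$ increases in $R$, because

$$\partial_R\log\Gamma=\frac1{R-\cos\theta}-\frac{R\alpha^2}{1+R^2\alpha^2}>0.$$

Write $R_0=R(0.85)$, $\alpha_0=\alpha(0.85)$ and $\alpha_1=\alpha(0.9)$. Since $G$ and $R$ are nonincreasing, (12) gives

$$\frac{m(0.9)}{m(0.85)}\le\frac{\Gamma(R_0,\alpha_1)}{\Gamma(R_0,\alpha_0)}=1-\Big(\frac12+o(1)\Big)(R_0^2-1)(\alpha_1^2-\alpha_0^2)=1-(0.02+o(1))h^4.$$

Moreover, $m(0.85)=(1+o(1))KG(0.85)\eta$, which is at most $K$ and at least a positive constant times $h^{-5}$. Hence $m(0.85)-m(0.9)>1$ for small $h$. By continuity, $m(t)$ is an integer in $[1,K]$ for some $t$.

This gives an orbit of period two. By (12), each of its points moves at least $2\alpha/\sqrt{1+\alpha^2}\ge0.3h$ at every step.

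**Step 5: General $n$ and $q$.** In Steps 3 and 4 we have $m\le2^k$. The number $n_0$ of points therefore satisfies

$$\log n_0\le k\log(2Q)\le144\log^2(1/h)\le\log n .$$

Also $2k\le281\log(1/h)\le q$, so $\Omega_{2k}$ embeds in $\Omega_q$ as a great subsphere.

Repeat every point $\lfloor n/n_0\rfloor$ times, which does not change its motion. Put the remaining points, fewer than $n/2$, at the pole $(0,\dots,0,1)$ of $\Omega_{2k}$. They have weight zero with all other points and stay fixed. The cycle then has $e(Y_s)\ge0.15h>h/7$, which proves (a).

In the configuration from Step 3, no pair satisfies $1-y_i^Ty_j=h^2$. The map $Y\mapsto Y^+$ is thus continuous there, and descent persists on a neighborhood. This proves (b). ∎

### A.4 Proof of Lemma 6

Partition the indices greedily into sets $C_1,C_2,\dots$, where $C_a$ is a largest set of remaining indices whose points have diameter at most $h$. Let $a(i)$ be the label of the set containing $i$, and let $n_i=|C_{a(i)}|$. All weights within one set are at least $\kappa$, and

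$$\sum_{i,j\in C_a}\|x_i+x_j\|^2\ge2|C_a|\sum_{i\in C_a}\|x_i\|^2.$$

Hence

$$B(x)\ge\kappa\sum_in_i\|x_i\|^2. \tag{13}$$

Let $\tilde d_i=\sum_{j:\,a(j)\ge a(i)}w_{ij}$. By symmetry and the inequality $\|x_j\|^2\le2\|x_i\|^2+2\|x_i+x_j\|^2$,

$$N(x)\le\sum_{i,j:\,a(j)\ge a(i)}w_{ij}\big(\|x_i\|^2+\|x_j\|^2\big)\le3\sum_i\tilde d_i\|x_i\|^2+4B(x). \tag{14}$$

Fix $i$ and an affine subspace $A$ of dimension at most $\ell$. Consider the points $y_j$ with $w_{ij}>0$ and $\operatorname{dist}(y_j,A)\le h/4$. Their projections onto $A$ lie in a ball of radius $\sqrt2h$ in $A$. That ball is covered by at most $(1+8\sqrt2)^\ell\le13^\ell$ balls of radius $h/4$. The points themselves are thus covered by $13^\ell$ balls of radius $h/2$.

By the greedy choice, each of these balls contains at most $n_i$ points with $a(j)\ge a(i)$. Since $w_{ij}\le1$, it follows that

$$\tilde d_i\le13^\ell n_i+\frac{16}{h^2}\sum_jw_{ij}\operatorname{dist}(y_j,A)^2.$$

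Take the infimum over $A$, substitute into (14), and apply (13). ∎

### A.5 Proof of Proposition 7

Write $B=B(\Delta)$ and $N=N(\Delta)>0$. Let $\ell=\lfloor\log_{13}(1/h)\rfloor$ and $\sigma_i=\sigma_i(\ell)$. Lemma 6 and the hypothesis give, for small $h$,

$$\sum_i\sigma_i\|\Delta_i\|^2\ge\frac{h^2}{48}\Big(1-8h^2-\frac{6h}\kappa\Big)N\ge\frac{h^2N}{96}. \tag{15}$$

If $q+1\le\ell$, every $\sigma_i$ would vanish. Hence $q\ge\ell$, and it remains to bound $n$.

**Step 1: A stationary Markov chain.** On the set $\{i:\Delta_i\ne0\}$, run the following Metropolis chain. From $i$, propose $j$ with probability $w_{ij}/d_i$. Accept with probability $\min\{1,\|\Delta_j\|^2/\|\Delta_i\|^2\}$, and otherwise stay at $i$. The chain is reversible with respect to $\pi_i=d_i\|\Delta_i\|^2/N$.

Let $U_0,U_1,\dots$ be the chain started from $\pi$, and let $J$ be its first proposal. We use the identity $\|\Delta_i\|^2-\|\Delta_j\|^2=(\Delta_i+\Delta_j)^T(\Delta_i-\Delta_j)$ and the Cauchy–Schwarz inequality to get

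$$\mathbb P(U_1\ne J)\le\frac1{2N}\sum_{i,j}w_{ij}\big|\|\Delta_i\|^2-\|\Delta_j\|^2\big|\le\frac{\sqrt{2B\cdot4N}}{2N}\le2h. \tag{16}$$

**Step 2: The midpoints nearly form a martingale.** Put $z_i=(y_i+\Delta_i/2)/h$. By (2), $\|z_i-z_j\|\le3$ whenever $w_{ij}>0$. We have

$$z_J=\frac{y_J-\Delta_{U_0}/2}{h}+\zeta,\qquad\text{where }\ \zeta=\frac{\Delta_{U_0}+\Delta_J}{2h}. \tag{17}$$

Again by (2),

$$\mathbb E\|\zeta\|^2=\frac1{4h^2N}\sum_{i,j}w_{ij}\|\Delta_i\|^2\|\Delta_i+\Delta_j\|^2\le\frac BN\le2h^2 .$$

Given $U_0=i$, the mean of $y_J$ is $M_i/d_i$, which is within $h^2$ of $y_i+\Delta_i$. The first term on the right of (17) therefore has conditional mean within $h$ of $z_i$. Define the drift $b_i=\mathbb E[z_{U_1}\mid U_0=i]-z_i$. Using (16), we obtain

$$\|b_i\|\le3,\qquad\mathbb E\|b_{U_0}\|\le h+\sqrt2h+6h\le9h. \tag{18}$$

The vectors $\xi_s=z_{U_s}-z_{U_{s-1}}-b_{U_{s-1}}$ are martingale differences with $\|\xi_s\|\le6$.

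**Step 3: The increments spread over more than $\ell$ dimensions.** We claim that for any orthogonal projections $\Pi_i$ whose kernels have dimension at most $\ell$,

$$\mathbb E\|\Pi_{U_0}\xi_1\|^2\ge1/200. \tag{19}$$

Let $\xi'=z_J-z_{U_0}-b_{U_0}$. By (17), $h(\xi'-\zeta)=y_J-a_{U_0}$ for some deterministic vectors $a_i$. Since $\|\Pi_i(y_j-a_i)\|=\operatorname{dist}(y_j,a_i+\ker\Pi_i)$, (15) gives

$$\mathbb E\|\Pi_{U_0}(\xi'-\zeta)\|^2\ge\frac1{h^2}\sum_i\frac{\pi_i\sigma_i}{d_i}\ge\frac1{96}.$$

Also $\|\xi'\|\le6$, and $\xi'=\xi_1$ outside an event of probability at most $2h$. The left side of (19) is thus at least $1/192-2h^2-72h$, which proves the claim for small $h$.

**Step 4: The first step is informative about later positions.** Fix an integer $t\in[h^{-1/4},h^{-1/2}]$. Write

$$z_{U_t}-z_{U_0}=Z_t+D_t,\qquad Z_t=\sum_{s=1}^t\xi_s,\qquad D_t=\sum_{s=0}^{t-1}b_{U_s}.$$

We have $\mathbb E\|Z_t\|^2\le36t$. In the expansion of $\|Z_{s-1}+\xi_s\|^4$, the term linear in $\xi_s$ has mean zero. Hence $\mathbb E\|Z_s\|^4-\mathbb E\|Z_{s-1}\|^4=O(s)$ and $\mathbb E\|Z_t\|^4=O(t^2)$. By (18), $\mathbb E\|D_t\|\le9ht\le9\sqrt h$ and $\mathbb E\|D_t\|^2\le3t\cdot9ht\le27$.

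Let $S$ be the nearest point to $z_{U_t}-z_{U_0}$ in the ball of radius $t^{3/4}$ about the origin. It is a function of $(U_0,U_t)$. Projection onto a ball is 1-Lipschitz, so

$$\mathbb E\|S\|^2\le126t,\qquad\mathbb E\|S-Z_t\|\le\mathbb E\|D_t\|+t^{-9/4}\,\mathbb E\|Z_t\|^4=o(1). \tag{20}$$

Let $\Sigma_i=\mathbb E[SS^T\mid U_0=i]$. Choose $\Pi_i$ to be the projection whose kernel is spanned by $\ell$ leading eigenvectors of $\Sigma_i$. The operator norm of $\Pi_i\Sigma_i\Pi_i$ is then at most $\operatorname{tr}(\Sigma_i)/\ell$.

Consider the following function of $(U_0,U_1,U_t)$:

$$F=S^T\Pi_{U_0}\xi_1 .$$

The martingale property gives $\mathbb E[Z_t^T\Pi_{U_0}\xi_1]=\mathbb E\|\Pi_{U_0}\xi_1\|^2$. By (19) and (20), $\mathbb EF\ge1/400$ for small $h$.

Given $U_0$, let $U_t'$ have the same law as $U_t$ and be independent of $U_1$. Let $F'$ be the same function evaluated at $(U_0,U_1,U_t')$. Then

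$$\mathbb EF'=0,\qquad|F'|\le6t^{3/4},\qquad\mathbb E F'^2\le\frac{36\,\mathbb E\|S\|^2}{\ell}\le\frac{5000\,t}{\ell}.$$

The conditional mutual information $I(U_1;U_t\mid U_0)$ is the Kullback–Leibler divergence of the law of $(U_0,U_1,U_t)$ from that of $(U_0,U_1,U_t')$. Take $\lambda=\ell/(4\cdot10^6\,t)$. For small $h$ we have $|\lambda F'|\le\ell h^{1/16}\le1$. The Donsker–Varadhan inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ yield

$$I(U_1;U_t\mid U_0)\ge\lambda\mathbb EF-\log\mathbb Ee^{\lambda F'}\ge\frac\lambda{400}-\frac{5000\,t\lambda^2}{\ell}\ge3\cdot10^{-10}\,\frac\ell t. \tag{21}$$

**Step 5: Summing the entropy increments.** Let $H_t$ be the conditional Shannon entropy of $U_t$ given $U_0$, so that $0\le H_t\le\log n$. By stationarity and the Markov property, $I(U_1;U_t\mid U_0)=H_t-H_{t-1}$. Summing (21) over the integers $t\in[h^{-1/4},h^{-1/2}]$ gives

$$\log n\ge3\cdot10^{-10}\,\ell\,\Big(\frac14-o(1)\Big)\log(1/h)\ge10^{-11}\log^2(1/h).$$

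This completes the proof. ∎

### A.6 Proof of Theorem 5

By Proposition 7, $B(\Delta)\ge2h^2N(\Delta)$ for every configuration. Lemma 1 then gives (3). Since $\mathcal E$ is bounded and $d_i\ge1$, the squared step lengths are summable, and $\mathcal E(Y_s)$ increases to a limit $\mathcal E_\infty$. This proves the statements that do not require (T2).

For convergence we use the following result of Bolte et al. (2007; Theorem 11 in the arXiv version).

> Let $\Phi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable, with bounded domain. There are $\rho>0$ and a strictly increasing continuous definable function $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$ and with $\psi(0)=0$, such that $\psi'(|\Phi(x)|)\,\|v\|\ge1$ whenever $0<|\Phi(x)|<\rho$ and $v$ is a Clarke subgradient of $\Phi$ at $x$.

Fréchet subgradients are Clarke subgradients. The definable function $\psi'$ is monotone near zero. So either $\psi$ is concave there, or $\psi'$ is bounded and $\psi$ can be replaced by a linear function. After shrinking $\rho$, we may assume that $\psi$ is concave.

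Take $\Phi=\mathcal E-\mathcal E_\infty$ on $\Omega_q^n$ and $\Phi=+\infty$ elsewhere. In (4) we have $y_i^T\delta_i=-\|\delta_i\|^2/2$. Up to a second-order error, $M_i$ can thus be replaced there by $M_i-\|M_i\|y_i=\|M_i\|\Delta_i$. It follows that $(2h^{-2}\|M_i\|\Delta_i)_{i\le n}$ is a Fréchet subgradient of $\Phi$ at $Y$. Its norm is at most $2nh^{-2}\|Y^+-Y\|$.

Let $g_s=\mathcal E_\infty-\mathcal E(Y_s)$. If some $g_s$ is zero, the orbit is constant from then on by (3). Otherwise, for all large $s$, concavity and (3) give

$$\psi(g_s)-\psi(g_{s+1})\ge\psi'(g_s)\,\|Y_{s+1}-Y_s\|^2\ge\frac{h^2}{2n}\|Y_{s+1}-Y_s\|.$$

Summing over $s$ shows that the orbit has finite length. ∎

### A.7 Proof of Corollary 8

(a) Partition $\Omega_q$ into at most $(1+4/h)^{q+1}$ sets of diameter at most $h$. The points in any one set contribute at most $1/\kappa$ to $\sum_id_i^{-1}$. By the Cauchy–Schwarz inequality and (3),

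$$e(Y)^2\le\frac{N(\Delta)}{n^2}\sum_i\frac1{d_i}\le\frac{(1+4/h)^{q+1}}{\kappa}\cdot\frac{\mathcal E(Y^+)-\mathcal E(Y)}{n^2}.$$

Sum this along the orbit and use $0\le\mathcal E\le n^2L(0)\le n^2$.

(b) For a probability measure $P$ on $\Omega_q$ and $y$ in its support, let $\Psi_P(y)$ be the normalization of $\int G((1-y^Tz)/h^2)\,z\,dP(z)$. The algorithm sends an empirical measure $P$ to its image under $\Psi_P$, and this rule makes sense for every $P$.

Call $P$ regular if it has finite support and no two atoms satisfy $1-y^Tz=h^2$. Suppose that $P_j\to P$ weakly with $P$ regular, and that $y_j$ tends to an atom $y$ of $P$. Since $G$ is bounded and continuous away from $1$, we have $\Psi_{P_j}(y_j)\to\Psi_P(y)$. By the extended continuous mapping theorem, the law of $(y,\Psi_{P_j}(y))$ under $P_j$ converges weakly to the law of $(y,\Psi_P(y))$ under $P$. Thus the updated measure, the mean displacement, and the increment of $n^{-2}\mathcal E$ are all weakly continuous at regular measures.

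Both phases of the cycle in Appendix A.3 are regular. Hence the first $T$ mean displacements exceed $h/8$ throughout a weak neighborhood of the initial measure of the cycle. Replacing each atom by a sufficiently concentrated von Mises–Fisher distribution gives a mixture in the interior of this neighborhood. Almost surely, the empirical measures of its samples lie in the neighborhood for all large $n$. The same argument applies to the descending configuration, which is also regular. ∎
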